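# Principal Differences at the Parametric Rate: Optimal Sparsistency without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately principal differences analysis (PDA) and its sparse variant (SPARDA) locate the difference between two distributions. Existing theory bounds the error of the projected Wasserstein objective uniformly over directions, which gives an $n^{-1/4}$ rate for the maximizing projection. We prove that this error is Lipschitz at any fixed direction, with constant $O(R^2/\sqrt n)$, for arbitrary distributions on a ball of radius $R$ in any dimension. Under quadratic growth of the population objective, the projection therefore converges at rate $n^{-1/2}$, and SPARDA recovers its support with minimax optimal sample complexity. No densities or connected supports are required. For sub-Gaussian data, we show that SPARDA attains the minimax estimation rate of sparse PCA once $k\log(ed/k)\ge\log^2 n$.

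## 1 Introduction

When two populations differ, one usually wants to know which features are responsible. Mueller and Jaakkola [1] proposed to read this off the projection $\widehat\beta$ that maximizes the squared Wasserstein distance between the projected samples, possibly under a sparsity constraint. The maximal value, now called the squared max-sliced distance, is well understood. Much less is known about $\widehat\beta$, which is the part of the output that gets interpreted.

We consider two questions. (Q1) How far is $\widehat\beta$ from the population maximizer $\beta^*$? (Q2) How many samples are needed for the two to have the same support?

For data in a ball of radius $R$, the theory in [1] consists of concentration bounds for the objective, leading to a sparsistency theorem with failure probability $C_1(1+R^2/\epsilon)^{d-k}\exp(-C_2n\epsilon^2/R^4)$. Later work shows that the error of the objective is uniformly $O(R^2/\sqrt n)$ in every dimension [2], and this order cannot be improved.

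A maximizer, however, is affected only by *differences* of errors. Our main result is that the errors at $\beta$ and $\beta^*$ differ by $O(R^2\|\beta-\beta^*\|/\sqrt n)$, simultaneously for all $\beta$. The uniform bound is the special case where the reference point is $0$. If the population objective has curvature $\kappa$ and the nonzero entries of $\beta^*$ have magnitude at least $b$, the consequences are as follows, up to constants.

| | From the optimal uniform bound [2] | This paper |
|---|---|---|
| Angle between $\widehat\beta$ and $\beta^*$ | $(R^2/\kappa)^{1/2}\,n^{-1/4}$ | $(R^2/\kappa)\,n^{-1/2}$ |
| Divergence lost by using $\widehat\beta$ | $R^2n^{-1/2}$ | $(R^4/\kappa)\,n^{-1}$ |
| Samples for exact support recovery | $R^4/(\kappa^2b^4)$ | $R^4/(\kappa^2b^2)$ |

With $k$ active features we have $b^2\le1/k$, so the last line saves at least a factor $k$. We show that no procedure improves on the first or last line.

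## 2 Related Work

Empirical convergence in max-sliced and projection robust distances is studied in [2–7]. In the bounded setting of [1], Boedihardjo [2] obtained the optimal dimension-free rate $R/\sqrt n$ for the max-sliced 1-Wasserstein distance. Quadratic Kantorovich potentials on $[-R,R]$ are $4R$-Lipschitz, so his result gives the uniform bound used in the table. Xi and Niles-Weed [8] proved a functional limit theorem for the objective in fixed dimension, under conditions on the supports. Such a theorem gives asymptotic equicontinuity, but not a finite-sample Lipschitz bound.

The closest work on the direction itself is by Niles-Weed and Rigollet [3]. In their spiked transport model, with a one-dimensional spike, a transport inequality and fixed signal strength, they bound the expected squared sine of the angular error by order $\sqrt{d\log n/n}$. Theorem 5 gives order $(d+\log^2n)/n$ in that setting, and needs only sub-Gaussian tails and quadratic growth. For sparse PCA, which is the case $Y=0$ of our problem, sharp lower bounds are in [9, 10].

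Deriving rates from a local modulus of continuity is classical [11], as is the double-integral formula for the univariate Wasserstein distance [12]. To our knowledge, the Lipschitz bound for the error and the comparison behind it (Lemma 1) are new.

## 3 General Framework

Let $X\sim P$ and $Y\sim Q$ take values in $\mathbb R^d$. Let $\widehat P,\widehat Q$ be the empirical distributions of independent i.i.d. samples of sizes $n$ and $m\ge n$. For a real function $f$, let $D(f)$ be the squared $L_2$ Wasserstein distance between the laws of $f$ under $P$ and $Q$. Let $\widehat D(f)$ be its empirical version, and put
$$\mathcal E(f)=\widehat D(f)-D(f).$$
We identify $\beta$ with the function $x\mapsto\beta^Tx$.

Write $\mathcal B$ for the Euclidean unit ball and $\mathcal S_k$ for the unit vectors with at most $k$ nonzero entries. Since the objective is even and 2-homogeneous, SPARDA may be written as
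$$\widehat\beta\in\arg\max_{\beta\in\mathcal S_k}\widehat D(\beta),$$
and PDA is the case $k=d$. Fix a maximizer $\beta^*$ of $D$ on $\mathcal S_k$, and set
$$\Delta=D(\beta^*),\qquad S=\operatorname{supp}\beta^*,\qquad b=\min_{i\in S}|\beta_i^*|.$$
For unit vectors let $\sin(\beta,\beta')=\sqrt{1-(\beta^T\beta')^2}$. This is the distance from either vector to the line through the other, so
$$\sin^2(\beta,\beta^*)\ge b^2\,|S\setminus\operatorname{supp}\beta|.\tag{1}$$

### 3.1 Identifiability

The hypotheses of Theorem 4 in [1] do not single out a feature set. Take $d=3$ and $k=2$. If only the first feature changes and both laws are invariant under exchanging the other two, then $\{1,2\}$ satisfies those hypotheses exactly when $\{1,3\}$ does. We therefore replace them by an identifiability condition. When $|S|=k<d$, define
$$\Gamma=\inf\left\{\frac{\Delta-D(\beta)}{\sin(\beta,\beta^*)}:\ \beta\in\mathcal S_k,\ \operatorname{supp}\beta\ne S\right\}.$$
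By compactness, $\Gamma>0$ if and only if every population maximizer has support $S$.

### 3.2 Quadratic growth

Some of our results assume that, for some $\kappa>0$,
$$\Delta-D(\beta)\ge\kappa\sin^2(\beta,\beta^*)\qquad\text{for all }\beta\in\mathcal S_k.\tag{G}$$
By (1), this implies $\Gamma\ge\kappa b$.

Every coupling of $P$ and $Q$ gives $D(\beta)\le\beta^TW\beta$, where $W=\mathbb E(X-Y)(X-Y)^T$. Hence (G) holds on the whole sphere if, for some coupling, $\beta^*$ is a top eigenvector of $W$ with eigenvalue $D(\beta^*)$ and eigengap at least $\kappa$.

In particular, (G) holds with $\kappa=\Delta$ when $\beta^*$ captures the full Wasserstein distance, since the optimal coupling then has $\operatorname{tr}W=\Delta\le\beta^{*T}W\beta^*$. This is the exact form of condition (i) in [1, §4.3]. It covers location shifts along $\beta^*$ with arbitrary noise, and the one-dimensional spiked transport model.

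## 4 Theoretical Results

Our results concern global maximizers and hold for all of them simultaneously. The letter $C$ denotes a universal constant that may vary between occurrences. Proofs are in the Supplementary Information §S1. We begin under a single assumption:

**(A1)** $P$ and $Q$ are supported in the ball of radius $R$ about the origin.

**Theorem 1.** *Assume (A1). Fix a subspace $\mathcal U$ of dimension $r\ge1$, and let $t\ge1$. With probability at least $1-e^{-t}$,*
$$|\mathcal E(\beta)-\mathcal E(\alpha)|\le CR^2\sqrt{\frac{r+t}{n}}\;\|\beta-\alpha\|\qquad\text{for all }\alpha\in\mathcal U\cap\mathcal B,\ \beta\in\mathcal B.$$

Taking $r=1$ and $\alpha=0$ gives the dimension-free form of Theorems 1 and 2 of [1]. Taking $\alpha=\beta^*$ answers (Q1) and (Q2).

**Theorem 2.** *Assume (A1), and let $t\ge1$.*

*(a) If $|S|=k<d$, then*
$$\Pr(\operatorname{supp}\widehat\beta\ne S)\le3\exp\left(-\frac{n\Gamma^2}{CR^4}\right).$$

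*(b) Under (G), with probability at least $1-e^{-t}$,*
$$\sin^2(\widehat\beta,\beta^*)\le\frac{CR^4t}{\kappa^2n}\qquad\text{and}\qquad\Delta-D(\widehat\beta)\le\frac{CR^4t}{\kappa n}.$$

*(c) Assume (G), where $k\ge|S|$ is arbitrary, and let $0<\lambda\le\kappa b^2/4$. With probability at least $1-3\exp(-n\kappa\lambda/(CR^4))$, every maximizer of $\widehat D(\beta)-\lambda\|\beta\|_0$ on $\mathcal S_k$ has support $S$.*

*(d) Suppose $\Delta>0$. Let $T$ be a feature set such that $X_{T^c}$ and $Y_{T^c}$ have the same law and are independent of $X_T$ and $Y_T$, respectively. With probability at least $1-e^{-t}$,*
$$\|\widehat\beta_{T^c}\|^2\le\frac{CR^4(|T|+t)}{\Delta^2n}.$$

Part (c) removes the need to know the number of relevant features. Part (d) needs neither (G) nor a unique maximizer. The next result shows that (a) and (b) are optimal for recovering the support and the direction, even when $S$ is exactly the set of features that differ.

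**Theorem 3.** *Let $2\le k<d$, $0<\kappa\le R^2/9$ and $0<b\le1/(8\sqrt k)$. There are two pairs $(P_j,Q)$, $j=1,2$, satisfying (A1) and (G), with these properties:*

- *The maximizers $\beta_j^*$ have distinct supports $S_j$ of size $k$, and their nonzero entries are at least $b$.*
- *Every feature in $S_j$ has different means under $P_j$ and $Q$. The remaining features have the same joint law.*
- *For all estimators $\widetilde S$ and $\widetilde\beta$, both $\max_j\Pr_j(\widetilde S\ne S_j)$ and $\max_j\Pr_j(\sin(\widetilde\beta,\beta_j^*)\ge b/2)$ are at least*
$$\tfrac14\exp(-Cn\kappa^2b^2/R^4).$$

In this range, the minimax sample size for support recovery with error probability $\delta\le1/8$ is therefore of order
$$\frac{R^4}{\kappa^2b^2}\log\frac1\delta,$$
and SPARDA attains it.

If all features have unit variance, then $R^2\ge d$. For high-dimensional data of this kind we replace (A1) by:

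**(A2)** $\mathbb E\exp((w^TX)^2/\sigma^2)\le2$ for every unit vector $w$, and likewise for $Y$.

**Theorem 4.** *Assume (A2). Fix a subspace $\mathcal U$ of dimension $r\ge1$ and subspaces $V_1,\dots,V_M$ of dimension at most $q$, where $q\ge1$. Let $v=q+\log M$, $t\ge1$ and $n\ge C(v+t)$. With probability at least $1-e^{-t}$,*
$$|\mathcal E(\beta)-\mathcal E(\alpha)|\le C\sigma^2\sqrt{\frac{v+(r+t)\log^2n}{n}}\;\|\beta-\alpha\|$$
*for all $i$ and all $\alpha,\beta\in V_i\cap\mathcal B$ with $\alpha\in\mathcal U$.*

The factor $\log^2 n$ does not multiply the complexity $v$. This is what gives the rate of sparse PCA in part (a) below.

**Theorem 5.** *Assume (A2) and (G), and let $t\ge1$.*

*(a) If $n\ge C(k\log(ed/k)+t)$, then with probability at least $1-e^{-t}$,*
$$\sin^2(\widehat\beta,\beta^*)\le\frac{C\sigma^4}{\kappa^2}\cdot\frac{k\log(ed/k)+t\log^2n}{n}.$$

*(b) If $|S|=k<d$ and*
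$$n\ge\frac{C\sigma^4}{\kappa^2b^2}\,(k+\log d+t\log^2n),$$
*then $\operatorname{supp}\widehat\beta=S$ with probability at least $1-e^{-t}$.*

The rate in (a) is minimax optimal when $k\ge2$ and $k\log(ed/k)\ge\log^2n$. The $\log d$ term in (b) is necessary when $2\le k\le d/2$ (see §S2). We do not know whether the term $k$ in (b) is needed.

## 5 Conclusion

The sampling error of the PDA objective is Lipschitz at each fixed direction with a constant of order $n^{-1/2}$, even where the objective has kinks and the optimal matching is not unique. For bounded data with quadratic growth, this settles the sample complexity of finding the principal difference and its support. Two questions remain: the exact support recovery threshold for sub-Gaussian data, and the conditions under which an efficient algorithm attains these rates.

# Supplementary Information

## S1 Proofs and Auxiliary Lemmas

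Write $[u]_L=\max(-L,\min(u,L))$ for clipping. The errors of the empirical cdfs are
$$A_f(s)=(\widehat P-P)(f\le s),\qquad B_f(s)=(\widehat Q-Q)(f\le s),$$
and we put
$$K=\sup_{\alpha\in\mathcal U}\|A_\alpha\|_\infty+\sup_{\alpha\in\mathcal U}\|B_\alpha\|_\infty.$$
For integrable $f$ and $g$,
$$\int_c^\infty(A_g-A_f)\,ds=-(\widehat P-P)\big[(g-c)_+-(f-c)_+\big].\tag{2}$$

We use the following standard facts [11; 13, Chapter 3]. Let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\epsilon_if(x^{(i)})|$ be the Rademacher average.

- **Symmetrization:** $\mathbb E\sup_{\mathcal F}|(\widehat P-P)f|\le2\mathcal R(\mathcal F)$.
- **Contraction:** $\mathcal R(\{f_+:f\in\mathcal F\})\le2\mathcal R(\mathcal F)$.
- **VC bound:** indicators of a class of sets of VC dimension at most $V$, with $V\ge1$, have $\mathcal R\le C\sqrt{V/n}$.
- **Local VC bound with Talagrand's inequality:** for such a class, $0<\rho\le1$ and $x>0$, with probability at least $1-e^{-x}$,
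$$\sup_{E:\,P(E)\le\rho}|(\widehat P-P)(E)|\le C\left(\sqrt{\rho J/n}+J/n\right),\qquad J=V\log(e/\rho)+x.\tag{3}$$

### S1.1 Proof of Theorem 1

By scaling, take $R=1$ and regard all functions as defined on the unit ball. For $\beta\ne\alpha$, write $\beta=\alpha+\theta w$ with $\theta>0$ and $\|w\|=1$. Given $c\in\mathbb R$, let
$$\xi(x)=\left[\frac{\alpha^Tx-c}{\theta}\right]_1.$$
Since $|w^Tx|\le1$,
$$(\beta^Tx-c)_+-(\alpha^Tx-c)_+=\theta\big\{(\xi(x)+w^Tx)_+-\xi(x)_+\big\}.\tag{4}$$
This is immediate when no clipping occurs. When $\xi(x)=1$ both sides equal $\theta w^Tx$, and when $\xi(x)=-1$ both vanish.

Let $\mathcal F$ be the class of functions in braces, as $\alpha\in\mathcal U$, $c$, $\theta$ and $w$ vary. Put
$$N=\sup_{\phi\in\mathcal F}|(\widehat P-P)\phi|+\sup_{\phi\in\mathcal F}|(\widehat Q-Q)\phi|.$$
Apply Lemma 1 below with $f=\alpha$, $g=\beta$, $L=1$ and $h=\theta$. Each inner integral in the lemma is a difference of two integrals of the form (2). By (4),
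$$|\mathcal E(\beta)-\mathcal E(\alpha)|\le8\theta(K+N).$$

It remains to bound $K+N$. Half-spaces with normals in $\mathcal U$ have VC dimension at most $r+1$, so $\mathbb EK\le C\sqrt{r/n}$. Moreover,
$$\xi(x)=-1+\int_{-1}^1\mathbf 1\{\alpha^Tx>c+\theta u\}\,du,$$
so the class of all $\xi$ has Rademacher average at most $C\sqrt{r/n}$. By Cauchy–Schwarz, the functions $w^Tx$ have Rademacher average at most $n^{-1/2}$. Contraction and symmetrization now give $\mathbb EN\le C\sqrt{r/n}$.

All functions in $\mathcal F$ are bounded by $1$. The bounded differences inequality therefore gives $K+N\le C\sqrt{(r+t)/n}$ with probability at least $1-e^{-t}$. ∎

**Lemma 1.** *Let $f,g$ take values in $[-L,L]$, with $|f-g|\le h$. For $\gamma\in[0,1]$, let $P_\gamma=(1-\gamma)P+\gamma\widehat P$ and $Q_\gamma=(1-\gamma)Q+\gamma\widehat Q$. There are nondecreasing maps $T_\gamma,T'_\gamma:[-L,L]\to[-L,L]$ such that*
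$$\begin{aligned}|\mathcal E(g)-\mathcal E(f)|\le{}&8Lh\,(\|A_f\|_\infty+\|B_f\|_\infty)\\&+2\sup_\gamma\int_{-L}^L\Big|\int_{T_\gamma(y)}^y(A_g-A_f)\Big|\,dy+2\sup_\gamma\int_{-L}^L\Big|\int_{T'_\gamma(s)}^s(B_g-B_f)\Big|\,ds.\end{aligned}$$
*They satisfy*
$$P_\gamma(g>T_\gamma(y))\le Q_\gamma(g>y),\qquad P_\gamma(g<T_\gamma(y))\le Q_\gamma(g\le y),\tag{5}$$
*and the same inequalities hold for $T'_\gamma$ with $P$ and $Q$ exchanged.*

*Proof.* Double integrals are over $[-L,L]^2$. For $u,u'\in[-L,L]$,
$$(u-u')^2=2\iint\big(\mathbf 1\{u\le s<y<u'\}+\mathbf 1\{u'\le y\le s<u\}\big)\,ds\,dy.$$
Let $H_{\gamma,f}(s,y)=P_\gamma(f\le s)-Q_\gamma(f\le y)$. Under the quantile coupling, which is optimal, the events $\{u\le s,\ u'>y\}$ and $\{u>s,\ u'\le y\}$ have probabilities $(H_{0,f})_+$ and $(-H_{0,f})_+$. Hence
$$D(f)=2\iint\big((H_{0,f})_+-\mathbf 1\{s\ge y\}H_{0,f}\big),$$
and the same formula with $H_{1,f}$ gives $\widehat D(f)$.

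The function $H_{\gamma,f}$ is affine in $\gamma$, with slope $e_f(s,y)=A_f(s)-B_f(y)$. Put $I_{\gamma,f}=\mathbf 1\{H_{\gamma,f}>0\}$. Then
$$\mathcal E(f)=2\int_0^1\iint\big(I_{\gamma,f}-\mathbf 1\{s\ge y\}\big)e_f\,ds\,dy\,d\gamma.$$
Subtracting this from the same formula for $g$,
$$\mathcal E(g)-\mathcal E(f)=2\int_0^1\!\!\iint(I_{\gamma,g}-I_{\gamma,f})\,e_f+2\int_0^1\!\!\iint\big(I_{\gamma,g}-\mathbf 1\{s\ge y\}\big)(e_g-e_f).\tag{6}$$

Since $|f-g|\le h$, for all real $s,y$ we have
$$H_{\gamma,g}(s,y)\le H_{\gamma,f}(s+h,y-h),$$
and likewise with $f$ and $g$ exchanged. For fixed $c$, the sets $\{s\in\mathbb R:H_{\gamma,f}(s,c-s)>0\}$ and $\{s\in\mathbb R:H_{\gamma,g}(s,c-s)>0\}$ are thus upper half-lines whose endpoints differ by at most $h$. Integrating over $c=s+y\in[-2L,2L]$ gives
$$\iint|I_{\gamma,g}-I_{\gamma,f}|\le4Lh.$$
This bounds the first term of (6) by $8Lh(\|A_f\|_\infty+\|B_f\|_\infty)$.

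For the second term, with the convention $\inf\emptyset=L$, define
$$T_\gamma(y)=\inf\{s\in[-L,L]:H_{\gamma,g}(s,y)>0\},\qquad T'_\gamma(s)=\inf\{y\in[-L,L]:H_{\gamma,g}(s,y)\le0\}.$$
Almost everywhere, $I_{\gamma,g}=\mathbf 1\{s>T_\gamma(y)\}=\mathbf 1\{y<T'_\gamma(s)\}$. Integrate the part containing $A_g-A_f$ first in $s$, and the part containing $B_g-B_f$ first in $y$. This gives the remaining two terms. Finally, (5) and its counterpart follow from the definitions and right-continuity of cdfs. ∎

### S1.2 Proof of Theorem 2

For (a)–(c), apply Theorem 1 with $\mathcal U=\mathbb R\beta^*$. Let $\varepsilon=CR^2\sqrt{t/n}$ be the resulting Lipschitz constant. For a unit vector $\beta$, one of $\pm\beta^*$ lies within $\sqrt2\sin(\beta,\beta^*)$ of $\beta$. On the event of Theorem 1, therefore,
$$\widehat D(\beta)-\widehat D(\beta^*)\le-(\Delta-D(\beta))+\sqrt2\,\varepsilon\sin(\beta,\beta^*).\tag{7}$$
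In particular,
$$\Delta-D(\widehat\beta)\le\sqrt2\,\varepsilon\sin(\widehat\beta,\beta^*).\tag{8}$$

(a) By (8), a wrong support forces $\Gamma\le\sqrt2\varepsilon$. This is excluded by taking $t=n\Gamma^2/(C'R^4)$ with $C'$ large. If this $t$ is below $1$, the claim is trivial.

(b) Combining (8) with (G) gives $\sin(\widehat\beta,\beta^*)\le\sqrt2\varepsilon/\kappa$. Substituting back gives $\Delta-D(\widehat\beta)\le2\varepsilon^2/\kappa$.

(c) Suppose $\beta\in\mathcal S_k$ omits $i$ features of $S$ and includes $j$ others. Use (7), (G), (1) and the inequality $\sqrt2\varepsilon s\le\kappa s^2/2+\varepsilon^2/\kappa$. The penalized objective at $\beta$ minus that at $\beta^*$ is then at most
$$\frac{\varepsilon^2}{\kappa}-\frac{\kappa b^2i}{2}+\lambda(i-j)\le\frac{\varepsilon^2}{\kappa}-\lambda(i+j).$$
If $\varepsilon^2<\kappa\lambda$, this is negative whenever $i+j\ge1$. Take $t=n\kappa\lambda/(C'R^4)$ and conclude as in (a).

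(d) Apply Theorem 1 with $\mathcal U$ the coordinate subspace of $T$, so that now $\varepsilon=CR^2\sqrt{(|T|+t)/n}$. We show that $\rho=\|\widehat\beta_{T^c}\|\le4\varepsilon/\Delta$. We may assume $\varepsilon\le\Delta/4$.

Taking $\alpha=0$ gives $|\mathcal E|\le\varepsilon$ on $\mathcal B$, and so $D(\widehat\beta)\ge\Delta/2$. Coupling the features outside $T$ identically gives $D(\widehat\beta)\le D(\widehat\beta_T)$. Thus $\widehat\beta_T\ne0$, and $\alpha=\widehat\beta_T/\|\widehat\beta_T\|\in\mathcal S_k$ satisfies
$$\Delta/2\le D(\widehat\beta)\le(1-\rho^2)D(\alpha),\qquad\|\widehat\beta-\alpha\|\le\sqrt2\rho.$$
Since $\widehat D(\widehat\beta)\ge\widehat D(\alpha)$,
$$\rho^2\Delta/2\le D(\alpha)-D(\widehat\beta)\le\mathcal E(\widehat\beta)-\mathcal E(\alpha)\le\sqrt2\,\varepsilon\rho.\qquad∎$$

### S1.3 Proof of Theorem 3

Rescale so that $R=3$, and hence $\kappa\le1$. With $e_i$ the standard basis vectors, put
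$$a=\sqrt\kappa,\qquad p=2\kappa b\le\tfrac14,\qquad u=\frac{e_3+\dots+e_{k+1}}{\sqrt{k-1}}.$$
Let $Q$ be uniform on the three points
$$x_-=-u-e_2,\qquad x_0=0,\qquad x_+=u+e_1.$$
To obtain $P_1$, move mass $p$ from $x_0$ to $x_+$ and then translate everything by $au$. To obtain $P_2$, move mass $p$ from $x_-$ to $x_0$ and apply the same translation. All points have norm at most $\sqrt5<3$.

This construction couples $Q$ with $P_j$. The displacement is $au$ with probability $1-p$, and $(1+a)u+e_j$ with probability $p$. So the features in $S_j=\{j,3,\dots,k+1\}$ change in mean, and the others are not moved.

The matrix $W$ of §3.2 vanishes on the orthogonal complement of $u$ and $e_j$. In the basis $(u,e_j)$ it is
$$\begin{pmatrix}a^2+2pa+p&p(1+a)\\p(1+a)&p\end{pmatrix}.$$
Its eigengap is at least the difference of the diagonal entries, hence at least $\kappa$. Its top eigenvector is $\beta_j^*=u\cos\varphi+e_j\sin\varphi$, where $0<\varphi<\pi/4$ and
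$$\tan2\varphi=\frac{4b(1+a)}{1+4ab}\in[4b,1].$$
It follows that $\sin\varphi\ge\frac12\sin2\varphi\ge\sqrt2\,b$ and $\cos\varphi/\sqrt{k-1}\ge b$.

The projections of $x_-,x_0,x_+$ on $\beta_j^*$ are increasing, so the projected coupling is monotone and therefore optimal. Thus $D(\beta_j^*)$ equals the top eigenvalue of $W$. By §3.2, $\beta_j^*$ is the maximizer and (G) holds.

The laws $P_1$ and $P_2$ put masses $(\frac13,\frac13-p,\frac13+p)$ and $(\frac13-p,\frac13+p,\frac13)$ on the same three points. Hence $\mathrm{KL}(P_1\|P_2)\le\chi^2(P_1\|P_2)\le27p^2$. By the Bretagnolle–Huber inequality [14], every test between the two models has maximal error probability at least $\frac14e^{-27np^2}$.

An estimator of the support gives such a test. So does an estimator of the direction with accuracy better than $b/2$, because $\sin$ is a metric on lines and $\sin(\beta_1^*,\beta_2^*)\ge b$ by (1). ∎

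### S1.4 Proof of Theorem 4

Take $\sigma=1$, and put
$$\eta=\sqrt{(v+t)/n}\le\tfrac12,\qquad\tau^2=32\log(1/\eta),\qquad L=3\tau.$$
We work on the event of Lemma 2 below. Replacing $t$ by $t+3$ at the end gives the stated probability.

Write $\beta=\alpha+\theta w$, where $0<\theta\le2$ and $w\in V_i$ is a unit vector. Define
$$z(x)=[w^Tx]_\tau,\qquad\ell_u(x)=\alpha^Tx+uz(x)\quad(0\le u\le\theta),\qquad f=[\ell_0]_L,\quad g=[\ell_\theta]_L.$$
The first two steps show that both truncations cause errors proportional to $\theta$.

**Step 1: truncating the increment.** By Lemma 2(i), $\beta^Tx-\ell_\theta$ has $L_2$ norm at most $C\theta\eta$ under each of $P,Q,\widehat P,\widehat Q$.

Unit linear forms from $V_i$ have $L_2$ norm at most $C$ under these four measures. For $P$ and $Q$ this follows from (A2). For the empirical measures, integrating Lemma 2(ii) over level sets bounds the second moment of the form clipped at $\tau$ by $1+C\tau^2\eta\le C$, and Lemma 2(i) controls the remainder.

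The triangle inequality for the Wasserstein distance now gives
$$|\mathcal E(\beta)-\mathcal E(\ell_\theta)|\le C\theta\eta.\tag{9}$$

**Step 2: truncating the projections.** Let $\psi(s,y)=(s-y)^2-([s]_L-[y]_L)^2$. If $F^{-1}_\ell$ and $G^{-1}_\ell$ are the quantile functions of $\ell$ under $P$ and $Q$, then
$$D(\ell)-D([\ell]_L)=\int_0^1\psi\big(F_\ell^{-1}(p),G_\ell^{-1}(p)\big)\,dp.$$
The function $\psi$ vanishes on $[-L,L]^2$, and it is $Ca$-Lipschitz on $[-a,a]^2$ for every $a>0$. The quantile functions of $\ell_\theta$ and $\ell_0$ differ by at most $\theta\tau\le2\tau$.

Let $\rho(p)=\max(|F^{-1}_{\ell_0}(p)|,|G^{-1}_{\ell_0}(p)|)$. Where $\rho\le\tau$, the integrands for $\ell_\theta$ and $\ell_0$ both vanish. Elsewhere they differ by at most
$$C\theta\tau(\rho+2\tau)\le C\theta(\rho-\tau/2)^2.$$
By Lemma 2(i), the two integrals differ by at most $C\theta\eta^2$. The same argument applies to $\widehat D$. Together with (9), this gives
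$$|\mathcal E(\beta)-\mathcal E(\alpha)|\le|\mathcal E(g)-\mathcal E(f)|+C\theta\eta.\tag{10}$$

**Step 3: applying Lemma 1.** Take $h=\theta\tau$. The first term in Lemma 1 is at most $24\theta\tau^2K$. We bound the second term, and the third follows by exchanging $P$ and $Q$.

Let $\omega(y)=e^{-y^2/9}+\eta$. Since $L^2\eta^{1/8}\le C$,
$$\int_0^L(1+y)\,\omega(y)^{1/8}\,dy\le C.\tag{11}$$
We have $|\ell_u|\le|\alpha^Tx|+2|w^Tx|$. So for $y\ge0$, the event $\{|\ell_u|\ge y\}$ has probability at most $4e^{-y^2/9}$ under $P$ and under $Q$. Each set $\{\ell_u>c\}$ or $\{\ell_u<c\}$ is a Boolean combination of five half-spaces with normals in $V_i$, so Lemma 2(ii) applies to it.

Fix $\gamma$ and $y\in[0,L]$. On $[-L,L)$ we have $A_g=A_{\ell_\theta}$ and $A_f=A_{\ell_0}$. Therefore
$$\int_{T_\gamma(y)}^y(A_g-A_f)=\Lambda(T_\gamma(y))-\Lambda(y),\qquad\text{where }\ \Lambda(c)=\int_c^\infty(A_{\ell_\theta}-A_{\ell_0}).$$
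Both values $c\in\{y,T_\gamma(y)\}$ satisfy
$$P(\ell_\theta>c)\le C\omega(y).\tag{12}$$
For $c=y$ or $c=L$, this is the tail bound above. Otherwise, (5) and Lemma 2(ii) give $P(\ell_\theta>c)=P(g>c)\le Q(g>y)+C\eta$.

Put $c'=c+\theta y$. By (12) and Lemma 2(ii),
$$|\Lambda(c)-\Lambda(c')|\le\theta y\,\big(C\eta\,\omega(y)^{1/4}+K\big).\tag{13}$$
If $\ell_u>c'$, then $\ell_\theta>c$ or $|z|>y$. Hence $P(\ell_u>c')\le C\omega(y)$ for every $u\in[0,\theta]$. By (2),
$$\Lambda(c')=-\int_0^\theta(\widehat P-P)\big[z\,\mathbf 1\{\ell_u>c'\}\big]\,du.$$
Substitute
$$z=\int_0^\tau\big(\mathbf 1\{w^Tx>\zeta\}-\mathbf 1\{w^Tx<-\zeta\}\big)\,d\zeta.$$
The resulting sets $E=\{\pm w^Tx>\zeta\}\cap\{\ell_u>c'\}$ involve six half-spaces, and they satisfy
$$P(E)+\eta\le C\min(\omega(\zeta),\omega(y))\le C\sqrt{\omega(\zeta)\,\omega(y)}.$$
Lemma 2(ii) and (11) then give
$$|\Lambda(c')|\le C\theta\eta\,\omega(y)^{1/8}.\tag{14}$$

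Integrating (13) and (14) over $y\in[0,L]$ and using (11), this range contributes at most $C\theta(\eta+\tau^2K)$. For $y\in[-L,0]$, the second inequality in (5) gives $P(\ell_\theta<c)\le C\omega(y)$ in place of (12). The same argument then applies to $-\ell_u$, $-c$ and $-y$.

With (10), we obtain
$$|\mathcal E(\beta)-\mathcal E(\alpha)|\le C\theta(\eta+\tau^2K).$$
Lemma 2(iii) and $\tau^2\le16\log n$ complete the proof. ∎

**Lemma 2.** *In the setting above, the following hold with probability at least $1-8e^{-t}$.*

*(i) For all $w\in\mathcal B\cap\bigcup_iV_i$, the integral of $(|w^Tx|-\tau/2)_+^2$ is at most $C\eta^2$ under each of $P,Q,\widehat P,\widehat Q$.*

*(ii) If $E$ is a Boolean combination of at most six half-spaces with normals in one $V_i$, then*
$$|(\widehat P-P)(E)|\le C\eta\,(P(E)+\eta)^{1/4},$$
*and likewise for $Q$.*

*(iii) $K\le C\sqrt{(r+t)/n}$.*

*Proof.* We treat $P$ and show that the failure probability is at most $4e^{-t}$. The argument for $Q$ is the same because $m\ge n$.

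(i) For a unit vector $w$,
$$\mathbb E\exp\big((|w^TX|-\tau/4)_+^2\big)\le1+2e^{-\tau^2/16}=1+2\eta^2.$$
This proves the population bound. For each $V_i$, take a $1/2$-net of its unit sphere with at most $5^q$ points. By the exponential Markov inequality and a union bound, with probability at least $1-e^{-t}$ all net points satisfy
$$\widehat P(|w^Tx|-\tau/4)_+^2\le2\eta^2+\frac{t+\log(M5^q)}{n}\le C\eta^2.$$
The unit ball of $V_i$ lies in twice the convex hull of its net, and $w\mapsto\widehat P(|w^Tx|-\tau/2)_+^2$ is convex. This proves (i).

(ii) By Sauer's lemma, the class induces at most $CM(eN/(q+1))^{6(q+1)}$ subsets on any $N\ge q+1$ points. Its VC dimension is therefore at most $Cv$.

Apply (3) with $x=t+j$ for each integer $j\ge0$ such that $\rho=2^{-j}\ge\eta$. The total failure probability is at most $2e^{-t}$, and the bound at level $\rho$ is
$$C\left(\eta\sqrt{\rho\log(e/\rho)}+\eta^2\log(e/\rho)\right)\le C\eta\rho^{1/4}.$$
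For a given $E$, choose the smallest such $\rho$ with $\rho\ge P(E)$. Then $\rho\le2(P(E)+\eta)$.

(iii) Apply (3) with $\rho=1$, $V=r+1$ and $x=t$. If $r+t>n$, the claim is trivial. ∎

### S1.5 Proof of Theorem 5

Take $\mathcal U=\mathbb R\beta^*$.

(a) Apply Theorem 4 to the coordinate subspaces indexed by $S\cup T$ with $|T|=k$. Here $v\le3k\log(ed/k)$. Inequality (8) holds with $\varepsilon$ the constant from Theorem 4, and (G) gives the claim.

(b) For each $l=1,\dots,k$, apply Theorem 4 to the coordinate subspaces indexed by $S\cup T$ with $|T|=l$, with $t+l$ in place of $t$. Here $v\le2k+l\log d$.

Since $k<d$, some vector in $\mathcal S_k$ is orthogonal to $\beta^*$, so $\kappa\le\Delta\le4\sigma^2$. Also $b^2\le1/k$. Our hypothesis therefore implies the sample size condition of Theorem 4 for every $l$. All $k$ conclusions hold together with probability at least $1-e^{-t}$, with Lipschitz constants satisfying
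$$\varepsilon_l^2\le C\sigma^4\,l\,\frac{k+\log d+t\log^2n}{n}.$$

Suppose $\widehat\beta$ omits exactly $l\ge1$ features of $S$. It then uses at most $l$ others, so it lies in a subspace of the $l$-th family. By (1), (G) and (8),
$$\kappa b\sqrt l\le\kappa\sin(\widehat\beta,\beta^*)\le\sqrt2\,\varepsilon_l.$$
This contradicts the assumed lower bound on $n$. ∎

## S2 Lower bounds in the sub-Gaussian setting

Take $Y=0$ and $X\sim N(0,I+\kappa\beta^*\beta^{*T})$ with $0<\kappa\le1$. Then (A2) holds with $\sigma^2=6$. For unit $\beta$ we have $D(\beta)=1+\kappa(\beta^T\beta^*)^2$, so (G) holds with equality.

For $2\le k\le d$, the minimax value of $\mathbb E\sin^2(\widetilde\beta,\beta^*)$ over $\beta^*\in\mathcal S_k$ in this model is at least a constant times $\min\{1,\,k\log(ed/k)/(\kappa^2n)\}$ [10]. This matches Theorem 5(a) when $k\log(ed/k)\ge\log^2n$.

For support recovery we follow [9]. Let $2\le k<d$ and $b\le k^{-1/2}$. Let $u$ be the unit vector with equal entries on the first $k-1$ features, and consider
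$$\beta_j^*=\sqrt{1-b^2}\,u+be_j,\qquad j=k,\dots,d.$$
The Kullback–Leibler divergence per observation between any two of these models is
$$\frac{\kappa^2}{2(1+\kappa)}\sin^2(\beta_i^*,\beta_j^*)\le\kappa^2b^2.$$
By Fano's inequality [14], every support estimator has maximal error probability at least $1-(n\kappa^2b^2+\log2)/\log(d-k+1)$. So the term $\log d$ in Theorem 5(b) cannot be removed when $k\le d/2$.
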